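\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ql}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\qk}[2]{\ensuremath{\mathsf{#1}^{#2}}}
\newcommand{\ET}[1]{\ensuremath{#1}\textsc{ExpTime}}
\newcommand{\ES}[1]{\ensuremath{#1}\textsc{ExpSpace}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\Bag}{\mathsf{Bag}}
\newcommand{\Old}{\operatorname{Old}}
\newcommand{\New}{\operatorname{New}}
\newcommand{\old}{\mathsf{old}}
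\newcommand{\new}{\mathsf{new}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\upp}{\mathsf{up}}
\newcommand{\Same}{\mathsf{Same}}
\newcommand{\Letter}{\mathsf{Letter}}
\newcommand{\iU}{\mathtt{U}}
\newcommand{\iV}{\mathtt{V}}
\newcommand{\iW}{\mathtt{W}}
\newcommand{\iX}{\mathtt{X}}
\newcommand{\iY}{\mathtt{Y}}

\title{Query Containment for Nested Monadic and Guarded Queries:\\ A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested monadically defined queries and nested guarded queries are expressive fragments of Datalog with a decidable containment problem. Bourhis, Kr\"otzsch, and Rudolph determined its complexity. For each fixed $k\geq1$, and with constants allowed, containment of a Datalog query in such a query of nesting depth $k$ is \ET{(k+2)}-complete. It is \ES{(k+1)}-complete if the Datalog query is linear.

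We give a simpler, self-contained proof of this theorem. The upper bounds use only ordinary tree automata. Recursion is handled by one short lemma: to certify an arbitrarily long sequence of runs, it suffices to list at each node the states in the order of their first occurrence. The lower bounds use a single encoding of counters and computations, in which the containing query has just one kind of error to detect.
\end{abstract}

\section{Introduction}

A query $P$ is \emph{contained} in a query $Q$ if, in every database, all answers of $P$ are answers of $Q$. Many tasks in query optimization and data integration reduce to this test. Since it is undecidable for Datalog~\cite{Shm87}, much work has gone into finding recursive query languages for which it can be decided, and at what cost.

\paragraph*{Conjunctive, monadic, and guarded queries}
Chaudhuri and Vardi decide containment of Datalog in unions of conjunctive queries by running automata on proof trees~\cite{CV97}. Cosmadakis et al.\ decide containment for monadic Datalog~\cite{CGKV88}, and B\'ar\'any, ten Cate, and Otto cover frontier-guarded Datalog~\cite{BCO12}.

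\paragraph*{Nested queries with flags}
Rudolph and Kr\"otzsch introduced monadically defined queries (\ql{MQ}), in which a monadic program checks a candidate answer that is marked by special constants~\cite{RK13}. Bourhis, Kr\"otzsch, and Rudolph extended them to guarded queries (\ql{GQ}) and showed that each level of nesting costs one exponential~\cite{BKR14}; see also~\cite{BKR15}. Benedikt, Bourhis, and Vanden Boom later used two-way alternating automata to decide a more general fixpoint logic~\cite{BBV16}. The main result of~\cite{BKR14} is the following, where superscripts denote nesting depth.

\begin{theorem}\label{thm:main}
Fix $k\geq1$, and allow constants in queries.
\begin{enumerate}
\item[(a)] Containment of \ql{Dlog} queries in \qk{GQ}{k} queries is \ET{(k+2)}-complete. Hardness holds already for \ql{MDlog} queries in \qk{MQ}{k} queries.
\item[(b)] Containment of \ql{LinDlog} queries in \qk{GQ}{k} queries is \ES{(k+1)}-complete. Hardness holds already for \ql{LinMDlog} queries in \qk{MQ}{k} queries.
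\end{enumerate}
\end{theorem}

We prove this theorem from first principles, relying only on textbook facts about space complexity. Both halves of the proof become simpler.

\begin{itemize}
\item The upper bound in~\cite{BKR14} turns automata for single rules into alternating two-way automata that start at inner nodes of annotated trees. It links these by alternation, returns to one-way automata by a theorem of~\cite{CGKV88}, and projects the annotations away. This is repeated at every nesting level. We replace the whole cycle by one operation on ordinary automata (Lemma~\ref{lem:lists}). All our automata read the same unannotated trees, and nested queries need no normal form.
\item The lower bound in~\cite{BKR14} sets up an abstract interface for machine encodings, with six families of error queries, and inductively uses runs of one machine as tapes of another. We write every counter value and configuration together with its successor. A finite automaton then checks everything except that each value is copied correctly to the next block. The containing query only has to find a wrongly copied symbol.
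\end{itemize}

\paragraph*{Origins of the techniques}
Proof trees and automata for conjunctive queries come from~\cite{CV97}. From~\cite{BKR14} we take the idea of choosing a deriving rule for each recursive body atom, the comparison of addresses with two monadic predicates and a single subquery, and the additional links used for Theorem~\ref{thm:variants}. Nested counters are due to Stockmeyer~\cite{Sto74}, and writing a configuration and its successor on two tracks is folklore. We know of no earlier statement of Lemma~\ref{lem:lists}, but its lists resemble crossing sequences~\cite{RS59}. Its proof follows the local-to-global argument for acyclic joins~\cite{BFMY83,AK23}.

\section{Preliminaries}

\paragraph*{Rules and queries}
A \emph{database instance} is a first-order structure for constants and \emph{EDB predicates}. A \emph{rule} has a conjunction of atoms as its body and an atom over a further, \emph{IDB predicate} as its head. (Conjunctive heads can be split.) Rules may contain constants, and head variables need not occur in the body. A set of rules is \emph{monadic} if its IDB predicates are unary, and \emph{linear} if no body has two IDB atoms. It is \emph{frontier-guarded} if the head variables of each rule occur together in an EDB atom of its body.

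A Datalog query consists of a set of rules and a conjunctive query (CQ), which is evaluated over the given and the derivable facts. These queries form the language \ql{Dlog}, with monadic fragment \ql{MDlog} and frontier-guarded fragment \ql{GDlog}. The prefix \ql{Lin} restricts a language to linear rules.

\paragraph*{Flags and nesting}
A \emph{flag \& check program} (FCP) $\PP$ of arity $m$ is a set of rules that may use special constants $\lambda_1,\dots,\lambda_m$, called \emph{flags}, and a nullary IDB predicate $\hit$. The atom $\PP(\vec d)$ holds if $\hit$ is derivable when the flags denote $\vec d$. Such a program is \emph{$1$-nested}. A \emph{$(k+1)$-nested} FCP may also have body atoms $\PP'(\vec t)$, where $\PP'$ is at most $k$-nested and has its own flags and IDB predicates. These \emph{subqueries} count neither as EDB atoms nor as IDB atoms.

A query $\exists\vec y.\PP(\vec z)$ with $k$-nested $\PP$ is in \qk{MQ}{k} if, at all levels, all IDB predicates except $\hit$ are unary. It is in \qk{GQ}{k} if, at all levels, each rule is frontier-guarded or has at most one head variable. The second option slightly enlarges the language of~\cite{BKR14}, so that it literally includes \qk{MQ}{k}. Flags are constants and need no guard. All these queries are preserved under homomorphisms, since homomorphisms map derivations to derivations.

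\paragraph*{Complexity}
The depth $k$ is fixed throughout. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. A quantity is \emph{$j$-exponential} if it is at most $\exp_j(p(n))$ for a polynomial $p$ in the input size $n$. For $j\geq1$, this property is preserved under raising to a polynomial power. Also for $j\geq1$, alternating $j$-exponential space equals \ET{(j+1)}~\cite{CKS81}, and nondeterministic $j$-exponential space equals \ES{j}~\cite{Sav70}.

\section{Describing Query Answers with Automata}\label{sec:automata}

This section adapts the standard tools of~\cite{CV97}. Its two propositions have routine proofs, which are given in the appendix.

Consider a \ql{Dlog} query $P$ and a \qk{GQ}{k} query $Q$ of total size $n$. We replace their answer variables by fresh constants. We then treat each of the exponentially many ways of identifying constants separately, substituting one representative for each class. For the upper bounds, we may thus assume that both queries are Boolean and that distinct constants denote distinct elements. We write the CQ of $P$ as one more rule, with a fresh nullary head $\goal$.

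\begin{definition}
The set $D$ of \emph{names} consists of the constants of $P$ and $Q$ (excluding flags) and $n$ further symbols. Let $\Sigma$ be the set of rules obtained from those of $P$ by replacing all variables with names. A \emph{partial proof tree} is a finite $\Sigma$-labeled tree in which each node has one child for each IDB atom in its body, and that child has this atom as its head. It is a \emph{proof tree} if the root has head $\goal$.

The edge from a node $v$ to its parent \emph{shares} all constants and all names in the head of $v$. A proof tree $T$ defines an instance $\I_T$. Its elements are the pairs of a node and a name, where $(u,a)$ and $(v,a)$ are identified if all edges between $u$ and $v$ share $a$. We write $[v,a]$ for the resulting element, and $[v,\vec a]$ for tuples. A constant $c$ denotes $[v,c]$. The facts of $\I_T$ are $p([v,\vec a])$ for every node $v$ and EDB atom $p(\vec a)$ in its label.
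\end{definition}

\begin{proposition}\label{prop:trees}
$P$ is contained in $Q$ if and only if $\I_T\models Q$ for every proof tree $T$.
\end{proposition}

An \emph{automaton} has a finite set of states, some of them \emph{final}, and a set of transitions $(\sigma;q_0,q_1,\dots,q_b)$, where $\sigma\in\Sigma$ has $b$ IDB body atoms. A \emph{run} on $T$ maps nodes to states so that the root gets a final state and, for every node, its label, its state, and the states of its children form a transition. The \emph{size} of an automaton counts states and transitions. Since $b\leq n$, a $j$-exponential number of states implies $j$-exponential size ($j\geq1$). Whenever we assert such a size, our construction also takes $j$-exponential time.

For an element $d$ of $\I_T$ and a node $v$, let $d|_v=a$ if $d=[v,a]$, and let $d|_v=\bot$ if there is no such name. We apply this componentwise to tuples and assignments. Clearly,
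\begin{equation}\tag{$*$}\label{eq:star}
\text{every $d$ has $d|_v\neq\bot$ for some $v$,}\qquad\text{and}\qquad d|_v=e|_v\neq\bot\text{ implies }d=e.
\end{equation}

\begin{definition}
Let each state of an automaton $\A$ carry a \emph{view}, which is a map from the free variables of a formula $\varphi$ to $D\cup\{\bot\}$. A run $r$ \emph{shows} an assignment $h$ if $r(v)$ has view $h|_v$ for every node $v$. We say that $\A$ \emph{represents} $\varphi$ if, on every proof tree $T$, each run shows an assignment that satisfies $\varphi$ in $\I_T$, and each such assignment is shown by a run.
\end{definition}

By~\eqref{eq:star}, a run shows at most one assignment. If $\varphi$ is a sentence, then $\A$ has a run on $T$ exactly if $\I_T\models\varphi$.

We use an auxiliary predicate $\Bag$ of each arity, which holds in $\I_T$ for all tuples of the form $[v,\vec a]$. It thus holds for the empty tuple, for single elements, and for any tuple of elements from one EDB fact. The \emph{basic predicates} are the EDB predicates, $\Bag$, equality, and the unary predicates ``$x=c$'' for constants $c$.

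\begin{proposition}\label{prop:cq}
Let $j\geq1$, and let $\varphi$ be a CQ of polynomial size. If every predicate in $\varphi$ is basic or is represented by an automaton of $j$-exponential size, then $\varphi$ is represented by an automaton of $j$-exponential size.
\end{proposition}

\section{Deciding Containment in Guarded Queries}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For fixed $k\geq1$, containment of \ql{Dlog} in \qk{GQ}{k} is in \ET{(k+2)}.
\end{theorem}

By Proposition~\ref{prop:cq}, one rule application can be described by a run, so a derivation is a sequence of runs. Its length is unbounded. However, a derived fact stays available, so only the first occurrence of a state at a node should matter. For a word $s$, let $\first(s)$ be obtained by deleting all but the first occurrence of each letter. For example, $\first(abacb)=abc$.

\begin{definition}
The \emph{list automaton} $\A^*$ of an automaton $\A$ has as states the nonempty repetition-free lists of states of $\A$. A list is final if all its entries are. For each $\sigma$ and each nonempty sequence of transitions $(\sigma;q^i_0,\dots,q^i_b)$, $i=1,\dots,m$, of $\A$, it has the transition
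\[
\bigl(\sigma;\ \first(q_0^1\cdots q_0^m),\ \dots,\ \first(q_b^1\cdots q_b^m)\bigr).
\]
\end{definition}

Deleting a repeated transition from the sequence does not change the result. Hence, if $\A$ has size $N$, then $\A^*$ is obtained by enumerating at most $(N+1)^N$ lists and at most as many sequences.

\begin{lemma}\label{lem:lists}
The runs of $\A^*$ on $T$ are exactly the maps $v\mapsto\first(r_1(v)\cdots r_m(v))$, where $m\geq1$ and $r_1,\dots,r_m$ are runs of $\A$ on $T$.
\end{lemma}

\begin{proof}
Every such map is a run by definition. Conversely, let $R$ be a run of $\A^*$. Consider tables of states with ordered rows, whose columns are indexed by nodes. A table \emph{fits} if applying $\first$ to each of its columns $u$ gives $R(u)$. For each node $v$, the transition used at $v$ provides a fitting table whose columns are $v$ and its children, and whose rows are transitions of $\A$ for the label of $v$.

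A table still fits after \emph{padding}, that is, after inserting a copy of a row anywhere below that row. Take two fitting tables with exactly one common column $u$, and let $R(u)=q_1\cdots q_l$. The two versions of this column read
\[
q_1s_1\,q_2s_2\cdots q_ls_l\qquad\text{and}\qquad q_1s'_1\,q_2s'_2\cdots q_ls'_l,
\qquad\text{where } s_i,s'_i\in\{q_1,\dots,q_i\}^*.
\]
We can pad both tables so that the column becomes $q_1s_1s'_1\,q_2s_2s'_2\cdots q_ls_ls'_l$, since each state to be inserted already occurs higher up. Joining them row by row then gives a fitting table.

Start with the table of the root and join the tables of the other nodes in this way, parents before children. In the resulting table, each row obeys a transition at every node. Its entry for the root belongs to a final list and is therefore final. The rows are thus the required runs.
\end{proof}

\begin{proposition}\label{prop:fcp}
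Let $\PP$ be a $j$-nested FCP occurring in $Q$. Then $\PP(\vec\lambda)$, with the flags read as free variables, is represented by an automaton of $(j+1)$-exponential size.
\end{proposition}

\begin{proof}
We use induction on $j$. The subqueries of $\PP$, of which there are none if $j=1$, are represented by automata of $j$-exponential size.

\emph{Derivations as sequences of steps.}
For a rule $\rho$ of $\PP$, let $\vec x_\rho$ list its head variables (flags are not included). A \emph{plan} $\theta$ consists of a rule $\rho$ and, for each IDB atom $\alpha$ in its body, a rule $\rho_\alpha$ whose head has the same predicate as $\alpha$. Let $H_\alpha$ be that head with $\vec x_{\rho_\alpha}$ renamed to fresh variables $\vec y_\alpha$. The CQ $\varphi_\theta$ is the body of $\rho$ with each $\alpha$ replaced by
\[
(\alpha=H_\alpha)\wedge\Bag(\vec y_\alpha),
\]
where the equation is read argument by argument. Its free variables are the flags, the variables of $\rho$, and all $\vec y_\alpha$.

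A \emph{step} is a plan $\theta$ together with an assignment $h$ that satisfies $\varphi_\theta$ in $\I_T$. It \emph{produces} the pair $(\rho,h(\vec x_\rho))$ and \emph{needs} the pairs $(\rho_\alpha,h(\vec y_\alpha))$. A sequence of steps is \emph{valid} if
\begin{enumerate}
\item[(i)] all its members agree on the flags,
\item[(ii)] the rule $\rho$ of some member has head $\hit$, and
\item[(iii)] every pair needed by a member is produced by an earlier member.
\end{enumerate}
Then $\PP(\vec d)$ holds in $\I_T$ exactly if some valid sequence maps the flags to $\vec d$. Indeed, along a valid sequence, each step derives the head of its rule under $h$, because every $h(\alpha)=h(H_\alpha)$ was derived earlier. Conversely, take a derivation of $\hit$. For each use of an IDB atom $\alpha$, let $\rho_\alpha$ and the values of $\vec y_\alpha$ be those of an earlier rule application that derived it. These values satisfy $\Bag$, since $\rho_\alpha$ is frontier-guarded or has at most one head variable.

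\emph{Validity can be checked node by node.}
There are exponentially many plans, each of polynomial size. Let $\A$ be the disjoint union of the automata that Proposition~\ref{prop:cq} gives for the $\varphi_\theta$. It has $j$-exponential size, and its runs show exactly the steps. A state of $\A$ determines a plan and a view. We can therefore apply (i)--(iii) to sequences of states, with views in place of assignments. Call a sequence of states \emph{good} if it satisfies (i) and (ii), and satisfies (iii) for all needed pairs that do not contain $\bot$.

Runs $r_1,\dots,r_m$ show a valid sequence if and only if $r_1(v)\cdots r_m(v)$ is good for every node $v$. The forward direction is immediate. In the other direction, (ii) is clear and (i) follows from~\eqref{eq:star}. For (iii), let a step need $(\rho',\vec e)$. Since $\Bag(\vec e)$ holds, $\vec e|_v$ is free of $\bot$ for some $v$. By goodness at $v$, an earlier step produces a pair $(\rho',\vec e')$ with $\vec e'|_v=\vec e|_v$. Then $\vec e'=\vec e$ by~\eqref{eq:star}.

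\emph{The automaton.}
A sequence $s$ of states is good exactly if $\first(s)$ is. For (i) and (ii), only the set of states matters. For (iii), it is enough to check the first occurrence of each state, and a producer that precedes it also has its own first occurrence before it. Now restrict $\A^*$ to the good lists, and give each list the view of the flags on which its entries agree. By Lemma~\ref{lem:lists}, the runs of this automaton show exactly the flag values of valid sequences. It thus represents $\PP(\vec\lambda)$, and its size is $(j+1)$-exponential.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Propositions~\ref{prop:fcp} and~\ref{prop:cq}, the sentence $Q$ is represented by an automaton of $(k+1)$-exponential size. We apply the subset construction. The \emph{profile} of a partial proof tree consists of the head of its root and the set of states that the root can get in a labeling that obeys the transitions. By Proposition~\ref{prop:trees}, containment fails exactly if some partial proof tree has a profile with head $\goal$ and without a final state.

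The profile of a tree is determined by its root label and the profiles of its at most $n$ immediate subtrees. So we can compute all profiles that occur by starting from the empty set and closing under this operation. The number $K$ of possible profiles is $(k+2)$-exponential. There are at most $K+1$ rounds, each trying at most $|\Sigma|K^n$ combinations, which takes $(k+2)$-exponential time in total.
\end{proof}

\section{Encoding Alternating Turing Machines}\label{sec:atm}

Fix a language in \ET{(k+2)}. It is accepted by an alternating Turing machine $\M$ that works in space $\exp_{k+1}(\ell)$, where $\ell\geq1$ is polynomial in the length of the input $w$. Configurations are words over an alphabet $\Gamma$, with the state attached to the scanned symbol. Each configuration is existential, universal, accepting, or rejecting. Those of the first two kinds have two successors, possibly equal, given by length-preserving relations $\vdash_1$ and $\vdash_2$.

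We encode computations with letters of \emph{levels} $0,\dots,k+2$. The only letter of level $k+2$ is $\#$. Every other letter carries an \emph{old} and a \emph{new} symbol. These are bits at levels up to $k$, and elements of $\Gamma$ at level $k+1$. A letter of level $0$ also carries a number in $\{1,\dots,\ell\}$.

\begin{definition}
A \emph{$0$-block} is a letter of level $0$. A \emph{$(j+1)$-block} $B$ is a letter of level $j+1$ followed by one or more $j$-blocks, its \emph{parts}. The old symbols of the first letters of the parts form a word $\Old(B)$, and their new symbols form a word $\New(B)$. A \emph{move} is a $(k+2)$-block in which the following hold.
\begin{enumerate}
\item[(M1)] Every $1$-block has $\ell$ parts, numbered $1,\dots,\ell$ in this order.
\item[(M2)] Every $j$-block $B$ with $1\leq j\leq k+1$ has $\New(B)=\Old(B)+1$, read as binary numbers modulo $2^{|\Old(B)|}$.
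\item[(M3)] In every $j$-block with $2\leq j\leq k+2$, the first part $B$ has $\Old(B)\in0^*$, and a part $B$ has $\Old(B)\in1^*$ exactly if it is the last.
\end{enumerate}
A move $B$ has \emph{type $0$} if $\New(B)$ is the initial configuration for $w$ with any number of blanks. It has \emph{type} $i\in\{1,2\}$ if $\Old(B)\vdash_i\New(B)$.

A \emph{block tree} is a finite tree of letters built from moves, each written along a path. It starts with a move of type $0$. Every move $B$ is followed
\begin{itemize}
\item by one move of type $1$ or $2$, if $\New(B)$ is existential;
\item by two moves, of types $1$ and $2$, that share just their initial $\#$, if $\New(B)$ is universal;
\item by a leaf $\#$, if $\New(B)$ is accepting.
\end{itemize}
No $\New(B)$ is rejecting. The tree is \emph{$j$-correct} if, for $1\leq i\leq j$, we have $\New(B)=\Old(B')$ whenever $B$ is an $i$-block and $B'$ is the next $i$-block on some branch.
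\end{definition}

Every block tree is $0$-correct. A node of level at most $k+1$ starts a unique block. The \emph{position} of the node, and of this block, is the index of the block among the parts of the enclosing block.

\begin{lemma}\label{lem:count}
Let $0\leq j\leq k+1$. In a $j$-correct block tree, every $(j+1)$-block has $\exp_j(\ell)$ parts. If $j\geq1$, then two $j$-blocks $B,B'$ have the same position exactly if $\Old(B)=\Old(B')$.
\end{lemma}

\begin{proof}
The case $j=0$ is (M1). For $j\geq1$, every $j$-block has $\exp_{j-1}(\ell)$ parts by induction. By (M2), (M3), and $j$-correctness, the $\Old$ values of the parts of any $(j+1)$-block are then $0,1,\dots,\exp_j(\ell)-1$, in this order.
\end{proof}

\begin{lemma}\label{lem:accept}
$\M$ accepts $w$ if and only if there is a $(k+2)$-correct block tree.
\end{lemma}

\begin{proof}
In such a tree, all moves have $\exp_{k+1}(\ell)$ parts by Lemma~\ref{lem:count}, so their $\New$ words form an accepting computation tree. Conversely, write an accepting computation tree as moves, and let the parts of each $(j+1)$-block with $j\geq1$ count from $0$ to $\exp_j(\ell)-1$. Consecutive $j$-blocks in different $(j+1)$-blocks also satisfy the correctness condition, because the counter wraps around to $0$.
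\end{proof}

\section{Hardness of Containment in Monadic Queries}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For fixed $k\geq1$, containment of \ql{MDlog} in \qk{MQ}{k}, with constants allowed, is \ET{(k+2)}-hard.
\end{theorem}

We regard a block tree as an instance. The predicate $\nxt$ links each node to its children, and $\lev_j$ marks the nodes of level $j$. Binary predicates $\old$, $\new$, and $\pos$ link a node to constants for its two symbols and its number, where present. Let $\Letter_\alpha(x)$ be the conjunction of atoms that describes the letter $\alpha$ at $x$.

\paragraph*{Generating block trees}
A finite word automaton can check the block syntax, (M2) and (M3) for each level, and the relations $\vdash_i$ with a constant number of states each. It can check (M1) and type $0$ with $O(\ell)$ and $O(|w|+1)$ states. Taking products, we obtain a word automaton of polynomial size with start states $s_0,s_1,s_2$ and sets of states $F_\exists,F_\forall,F_{\mathrm{acc}}$. A word leads from $s_i$ into one of these sets exactly if it is a move $B$ of type $i$ with $\New(B)$ existential, universal, or accepting, respectively. Let $P$ be the \ql{MDlog} query $\exists x.\iU_{s_0}(x)$ with the rules
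\begin{align}
\Letter_\alpha(x)\wedge\nxt(x,y)\wedge\iU_{q'}(y)&\to\iU_q(x)&&\text{for transitions }q\xrightarrow{\alpha}q'\label{r:letter}\\
\lev_{k+2}(x)\wedge\iU_{s_i}(x)&\to\iU_q(x)&&\text{for }q\in F_\exists,\ i\in\{1,2\}\label{r:ex}\\
\lev_{k+2}(x)\wedge\iU_{s_1}(x)\wedge\iU_{s_2}(x)&\to\iU_q(x)&&\text{for }q\in F_\forall\label{r:all}\\
\lev_{k+2}(x)&\to\iU_q(x)&&\text{for }q\in F_{\mathrm{acc}}.\label{r:acc}
\end{align}
Unfolding these rules yields exactly the block trees. So $P$ holds in an instance if and only if some block tree maps homomorphically into it. Hence $P$ is contained in a Boolean \qk{MQ}{k} query exactly if that query holds in all block trees.

\paragraph*{Comparing positions}
We define binary monadic FCPs $\Same_0,\dots,\Same_{k+1}$. The first two have one rule each. In the second rule, $x_0$ and $y_0$ stand for $\lambda_1$ and $\lambda_2$:
\begin{gather*}
\pos(\lambda_1,z)\wedge\pos(\lambda_2,z)\to\hit,\\
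\lev_1(x_0)\wedge\lev_1(y_0)\wedge\bigwedge_{i=1}^{\ell}\bigl(\nxt(x_{i-1},x_i)\wedge\nxt(y_{i-1},y_i)\wedge\old(x_i,z_i)\wedge\old(y_i,z_i)\bigr)\to\hit.
\end{gather*}
For $1\leq j\leq k$, the program $\Same_{j+1}$ has the rules
\begin{align}
\lev_{j+1}(\lambda_2)&\to\iV(\lambda_2)\label{r:v1}\\
\iV(y)\wedge\nxt(y,y')\wedge\lev_i(y')&\to\iV(y')&&\text{for }i\leq j\label{r:v2}\\
\lev_{j+1}(\lambda_1)\wedge\nxt(\lambda_1,x)&\to\iU(x)\notag\\
\iU(x)\wedge\lev_i(x)\wedge\nxt(x,x')&\to\iU(x')&&\text{for }i<j\notag\\
\iU(x)\wedge\iV(y)\wedge\Same_j(x,y)\wedge{}\qquad\notag\\
\old(x,z)\wedge\old(y,z)\wedge\nxt(x,x')&\to\iU(x')\label{r:cmp}\\
\iU(x)\wedge\lev_i(x)&\to\hit&&\text{for }i>j.\notag
\end{align}
For $j=1$, we write the body of $\Same_1$ directly into rule~\eqref{r:cmp}. Then $\Same_{j+1}$ is $j$-nested and of polynomial size.

\begin{lemma}\label{lem:same}
Let $0\leq j\leq k+1$. In a $j$-correct block tree, $\Same_j(x,y)$ holds exactly if $x$ and $y$ are nodes of level $j$ with the same position.
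\end{lemma}

\begin{proof}
For $\Same_0$ this follows from (M1). By Lemma~\ref{lem:count}, it remains to show that each of the other programs tests whether its flags start blocks of its level with equal $\Old$ words. This is clear for $\Same_1$.

Consider $\Same_{j+1}$ in a $(j+1)$-correct tree. The predicate $\iV$ marks the $(j+1)$-block at $\lambda_2$, and $\iU$ walks through the $(j+1)$-block at $\lambda_1$. The walk passes nodes of level below $j$ freely. By induction, it passes a node of level $j$ exactly if the node of level $j$ with the same position in the block at $\lambda_2$ has the same old symbol. It starts at a node of level $j$, and it derives $\hit$ exactly if it reaches the node after the block. The two blocks have equally many parts, so this happens exactly if their $\Old$ words agree.
\end{proof}

\paragraph*{Finding a copying error}
For $0\leq j\leq k+1$, let $\mathbb{E}_j$ consist of the rules of $\Same_j$, with their head $\hit$ replaced by $\iX(\lambda_1)$, and the rules
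\begin{align*}
\iX(x)\wedge\nxt(x,y)\wedge\lev_i(y)&\to\iX(y)&&\text{for }i\neq j+1\\
\iX(x)\wedge\nxt(x,y)\wedge\lev_{j+1}(y)&\to\iY(y)\\
\iY(x)\wedge\nxt(x,y)\wedge\lev_i(y)&\to\iY(y)&&\text{for }i\neq j+1\\
\iY(\lambda_2)\wedge\new(\lambda_1,a)\wedge\old(\lambda_2,b)&\to\hit&&\text{for symbols }a\neq b.
\end{align*}
Subqueries are left unchanged. Let $\mathbb{E}$ be the union of all $\mathbb{E}_j$, with IDB predicates other than $\hit$ renamed apart. Then $Q=\exists x,y.\mathbb{E}(x,y)$ is an \qk{MQ}{k} query.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a $j$-correct block tree. By Lemma~\ref{lem:same}, $\mathbb{E}_j$ derives $\iY(\lambda_2)$ exactly if the flags are nodes of level $j$ with the same position, and a path from $\lambda_1$ down to $\lambda_2$ contains exactly one node of level $j+1$. The latter means that they lie in consecutive $(j+1)$-blocks. These blocks have equally many parts by Lemma~\ref{lem:count}. So $\mathbb{E}_j$ has an answer exactly if the tree is not $(j+1)$-correct.

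It follows that $Q$ fails in precisely the $(k+2)$-correct block trees. By Lemma~\ref{lem:accept}, $\M$ accepts $w$ if and only if $P$ is not contained in $Q$. Both queries are computed from $w$ in polynomial time, and \ET{(k+2)} is closed under complement.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove Theorem~\ref{thm:main}(a). The same bounds hold with \ql{MQ} or \ql{GQ} queries of any depth on the left. Our $P$ becomes an \ql{MQ} by adding $\iU_{s_0}(x)\to\hit$, and nested FCPs translate into Datalog in polynomial time by making the flags additional arguments of their IDB predicates~\cite{RK13}. Since Theorem~\ref{thm:lower} holds for every $k$, containment is nonelementary for unbounded depth on the right.

\section{Linear Datalog}\label{sec:linear}

The same two constructions give Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:linear}
For fixed $k\geq1$, containment of \ql{LinDlog} in \qk{GQ}{k} is in \ES{(k+1)}. With constants allowed, containment of \ql{LinMDlog} in \qk{MQ}{k} is \ES{(k+1)}-hard.
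\end{theorem}

\begin{proof}
If $P$ is linear, its proof trees can branch only at the root, which has at most $n$ children. To find a counterexample as in the proof of Theorem~\ref{thm:upper}, guess each of the paths below the root from its leaf upwards, storing only the current profile. Then guess the root label and combine the resulting profiles. The automaton and $n+1$ profiles fit into $(k+1)$-exponential space, so Savitch's theorem gives the upper bound.

For hardness, apply Sections~\ref{sec:atm} and~\ref{sec:lower} to a machine with space bound $\exp_{k+1}(\ell)$ that has no universal states. Rule~\eqref{r:all} is then not needed, so $P$ is linear.
\end{proof}

The only non-linear rule in $Q$ is~\eqref{r:cmp}. Replacing its atom $\iV(y)$ also recovers the lower bounds that~\cite{BKR14} proves when both queries are linear. The details are in the appendix.

\begin{theorem}\label{thm:variants}
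Fix $k\geq1$ and allow constants. Containment in \qk{LinMQ}{k} queries is \ES{k}-hard for \ql{LinMDlog} queries. It is \ES{(k+1)}-hard for \ql{LinGDlog} queries and for \qk{LinMQ}{2} queries.
\end{theorem}

\section{Conclusions}

We have reproved the time and space hierarchies for containment in nested monadic and guarded queries. Each of the $k+2$ exponentials has a visible source. One comes from matching conjunctive queries, one from forming lists at each of the $k$ levels, and one from the final subset construction. Guardedness is used only once, to ensure that the values of the head variables of a rule all have names at a common node.

We have not revisited the other results of~\cite{BKR14}, such as those on query evaluation, on expressivity, and on containment in \ql{GDlog}. Our lower bounds use constants, as the original ones do, and we leave open the gap that remains there for \ql{LinMDlog} in \qk{LinMQ}{k}. It would also be interesting to know whether list automata can simplify the treatment of logics with negation, such as that of~\cite{BBV16}.

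\begin{thebibliography}{99}\small
\bibitem{AK23} A.~Atserias and P.~G. Kolaitis. Consistency of relations over monoids. arXiv:2312.02023, 2023.
\bibitem{BCO12} V.~B\'ar\'any, B.~ten Cate, and M.~Otto. Queries with guarded negation. \emph{PVLDB}, 5(11), 2012.
\bibitem{BFMY83} C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM}, 30(3), 1983.
\bibitem{BBV16} M.~Benedikt, P.~Bourhis, and M.~Vanden Boom. A step up in expressiveness of decidable fixpoint logics. In \emph{Proc. LICS}, pages 817--826, 2016.
\bibitem{BKR14} P.~Bourhis, M.~Kr\"otzsch, and S.~Rudolph. Query containment for highly expressive Datalog fragments. arXiv:1406.7801, 2014.
\bibitem{BKR15} P.~Bourhis, M.~Kr\"otzsch, and S.~Rudolph. Reasonable highly expressive query languages. In \emph{Proc. IJCAI}, pages 2826--2832, 2015.
\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation. \emph{J. ACM}, 28(1), 1981.
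\bibitem{CV97} S.~Chaudhuri and M.~Y. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. \emph{J. Comput. Syst. Sci.}, 54(1), 1997.
\bibitem{CGKV88} S.~Cosmadakis, H.~Gaifman, P.~Kanellakis, and M.~Y. Vardi. Decidable optimization problems for database logic programs. In \emph{Proc. STOC}, 1988.
\bibitem{RS59} M.~O. Rabin and D.~Scott. Finite automata and their decision problems. \emph{IBM J. Res. Dev.}, 3(2), 1959.
\bibitem{RK13} S.~Rudolph and M.~Kr\"otzsch. Flag \& check: Data access with monadically defined queries. In \emph{Proc. PODS}, 2013.
\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.
\bibitem{Shm87} O.~Shmueli. Decidability and expressiveness aspects of logic queries. In \emph{Proc. PODS}, 1987.
\bibitem{Sto74} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
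\end{thebibliography}

\appendix
\section{Proofs}

\subsection*{Proofs for Section~\ref{sec:automata}}

\begin{proof}[Proof of Proposition~\ref{prop:trees}]
A proof tree $T$ describes a derivation of $\goal$ in $\I_T$, so containment implies $\I_T\models Q$.

Conversely, let $\I\models P$, and take a derivation tree of $\goal$ whose nodes are rule instances over $\I$. Working downwards, name the elements at each node injectively. The value of a constant is always named by that constant. The elements of the head keep the names they have at the parent. The other elements get non-constant names not yet used at this node, of which there are enough. This gives a proof tree $T$.

Map $[v,a]$ to the element named $a$ at $v$, or to an arbitrary element if there is none. This is well defined, since a shared name denotes the same element at both ends of its edge. It is a homomorphism from $\I_T$ to $\I$, so $\I_T\models Q$ implies $\I\models Q$.
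\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cq}]
For $\sigma\in\Sigma$ and a tuple $\vec a$ of names, consider the relation
\[
\{[u,\vec a]\mid u\text{ is a node labeled }\sigma\}.
\]
Each basic predicate is a union of at most exponentially many such relations, independently of $T$. For an EDB predicate $p$, take the pairs $(\sigma,\vec a)$ where $p(\vec a)$ occurs in $\sigma$. For $\Bag$, equality, and ``$x=c$'', take every $\sigma$ with all tuples, all pairs $(a,a)$, and the name $c$, respectively. Unions are represented by disjoint unions of automata, so it suffices to represent one such relation.

The state at a node $v$ consists of a set $S_v\subseteq D$ and either the mark ``here'' or a pointer to a neighbor of $v$. A state is final unless it points to the parent. The transitions check three conditions:
\begin{itemize}
\item on each edge, exactly one endpoint points to the other;
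\item a node $u$ marked ``here'' has label $\sigma$ and $S_u=D$;
\item if $v$ points to $v'$, then $S_v$ consists of the names in $S_{v'}$ that their edge shares.
\end{itemize}
A tree has one more node than edges, so exactly one node $u$ is marked, and all pointers lead towards it. Each node $u$ labeled $\sigma$ gives one run. In this run, $S_v$ consists of the names shared by all edges between $v$ and $u$. We therefore let the view map the $i$th argument to $a_i$ if $a_i\in S_v$, and to $\bot$ otherwise. There are at most $(n+2)2^{|D|}$ states.

Now consider $\varphi$. Using fresh quantified variables and atoms $x=y$ and $x=c$, make the arguments of every atom distinct variables. Add $\Bag(x)$ for each free variable $x$ that occurs in no atom. Take the product of the automata for the atoms, and keep the tuples of states whose views agree on common variables. By~\eqref{eq:star}, a run of this product is a tuple of runs that show compatible assignments. The view of a tuple is the union of its views, restricted to the free variables of $\varphi$. This automaton represents $\varphi$, and it is a product of polynomially many automata of $j$-exponential size.
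\end{proof}

\subsection*{Proofs for Section~\ref{sec:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
We start from the reduction for Theorem~\ref{thm:linear}. Let $\mathsf{In}_{j+1}$ be the linear FCP with rules~\eqref{r:v1}, \eqref{r:v2}, and $\iV(\lambda_1)\to\hit$. Replacing $\iV(y)$ in~\eqref{r:cmp} by the subquery $\mathsf{In}_{j+1}(y,\lambda_2)$ preserves the meaning of $Q$ and makes it linear. This adds a nesting level only for $j=1$, since for $j\geq2$ the rule already has a subquery. So containment of \ql{LinMDlog} in \qk{LinMQ}{k+1} is \ES{(k+1)}-hard. This also holds for $k=0$: the reduction applies unchanged and uses only $\Same_0$ and $\Same_1$, so that $Q$ is linear and $1$-nested. The first claim follows.

For the other claims, we make this replacement only for $j\geq2$. For $j=1$, we replace $\iV(y)$ by a new EDB atom $\upp(y,\lambda_2)$, so that $Q$ is in \qk{LinMQ}{k}. The body of $\Same_1$ forces $y$ to have level $1$. It thus suffices to generate block trees in which $\upp$ links each node of level $1$ to the first node of its $2$-block and to nothing else.

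In \ql{LinGDlog}, we replace rule~\eqref{r:letter} by
\[
\Letter_\alpha(x)\wedge\upp(x,u)\wedge\nxt(x,y)\wedge\iU_{q'}(y,u')\to\iU_q(x,u),
\]
where $u'$ is $x$ if $\alpha$ has level $2$, and is $u$ otherwise. In~\eqref{r:ex} and~\eqref{r:acc}, we add the second argument $u$ to all IDB atoms and add the guard $\upp(x,u)$. The query is $\exists x,u.\iU_{s_0}(x,u)$. Its unfoldings are the block trees with each node linked to its nearest proper ancestor of level $2$, or to one dummy element if there is none.

In \qk{LinMQ}{2}, we replace the rules~\eqref{r:letter} for letters of level at most $2$ by the rules $\mathsf{Read}_{q,q'}(x,y)\wedge\iU_{q'}(y)\to\iU_q(x)$ for all states $q,q'$. The subquery $\mathsf{Read}_{q,q'}$ is
\begin{align*}
\Letter_\alpha(\lambda_1)\wedge\nxt(\lambda_1,y)&\to\iW_p(y)&&\text{for }q\xrightarrow{\alpha}p,\ \alpha\text{ of level }2\\
\iW_p(x)\wedge\Letter_\alpha(x)\wedge\upp(x,\lambda_1)\wedge\nxt(x,y)&\to\iW_{p'}(y)&&\text{for }p\xrightarrow{\alpha}p',\ \alpha\text{ of level}\leq1\\
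\iW_{q'}(\lambda_2)&\to\hit.
\end{align*}
Every move factors uniquely into $2$-blocks and letters of level above $2$. In an unfolding, each subquery therefore generates one whole $2$-block with the required links.
\end{proof}

\end{document}
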